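# Sharp Lower Bounds for the Interior Proximal Algorithm with Logarithmic Variable Metric in Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the interior proximal algorithm PAVM-Log of Alvarez, López and Ramírez can gain from a better choice of its regularization parameters. Consider a finite convex objective on a compact feasible set described by $J\ge66$ second-order cones. The algorithm starts at the analytic center, solves its subproblems exactly, and must reduce the optimality gap by a small factor $\varepsilon$. Put $L=\ln(1/\varepsilon)$. We construct a problem on which every choice of parameters that keeps the iterates interior needs $\Omega(JL^2)$ iterations. For $\varepsilon\le J^{-5}$ we also construct a problem with four variables and a linear objective on which every such choice needs $\Omega(JL^2/\ln L)$ iterations. The problems depend on $\varepsilon$. Geometric sequences of parameters attain both orders, the first for all convex objectives and the second for all linear ones. In particular, this gives the worst-case order of the primal affine scaling method with optimal stepsizes on second-order cone programs in this range.

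**Keywords:** Proximal method, second-order cone programming, variable metric, affine scaling, iteration complexity, lower bounds.

## 1 Introduction

We study the iteration complexity of a proximal method for the convex *second-order cone program*

$$\text{(SOCP)}\qquad f_*=\min_{x\in\mathbb R^n}f(x);\quad \mathbf Bx=\mathbf d,\quad w^j(x)=A^jx+b^j\in\mathcal L^{m_j}_+,\ j=1,\dots,J.$$

Here $f:\mathbb R^n\to\mathbb R$ is convex and may be nonsmooth, and $\mathcal L^m_+=\{(w_1,\bar w)\in\mathbb R\times\mathbb R^{m-1}:\|\bar w\|\le w_1\}$ for $m\ge2$.

Alvarez, López and Ramírez [2] introduced a variable metric proximal algorithm for (SOCP). In its main instance, PAVM-Log, the metric is the Hessian of the logarithmic barrier at the current point. The subproblems contain no cone constraints, and the iterates are kept interior by a lower bound on the regularization parameter $\gamma_k$. The rate estimates of [2] concern another class of metrics and do not cover PAVM-Log. The experiments in [2] use smaller parameters than the theory prescribes, and the iteration counts still grow quickly as the tolerance decreases. This raises the question of what the best possible parameters would achieve.

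For linear $f$, PAVM-Log moves along the affine scaling direction of Dikin [5]. Megiddo and Shub [8] showed that affine scaling trajectories from specially chosen points can pass near exponentially many vertices of a polytope. Muramatsu [10] gave a semidefinite program on which the standard short-step and long-step rules converge to a nonoptimal point. Qian, Liao and Sun [12] then obtained optimal limit points with a different stepsize rule. Polynomial bounds are known for other directions. Examples are the $O(nL^2)$ primal-dual method of Monteiro, Adler and Resende [9] for linear programming and the method of Renegar and Sondjaja [13]. The latter, like path following [11], needs $O(\sqrt J)$ iterations to halve the duality gap.

The closest work for convex $f$ is that of De Marchi, Malitsky and Taylor [3]. They use the Bregman distance of the barrier, so the barrier remains in each subproblem. They prove a tight rate $\ln k/k$ for constant steps, and arbitrarily fast linear rates for geometrically growing steps. In PAVM-Log the barrier is replaced by a quadratic model, and we show that this limits what any steps can achieve.

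The purpose of this paper is to find that limit. From the analytic center, with exact subproblems and with the best parameters for each problem, the worst-case number of iterations has order

$$J\ln^2(1/\varepsilon)\quad\text{for convex }f,\qquad\qquad \frac{J\ln^2(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\quad\text{for linear }f.$$

This holds for $J\ge66$ and small $\varepsilon$, with $\varepsilon\le J^{-5}$ in the linear case (Theorem 6.1). The lower bounds allow the parameters to be chosen with full knowledge of the problem, and they allow steps that go arbitrarily close to the boundary. To our knowledge, matching bounds over all stepsize rules were not known for PAVM-Log or for primal affine scaling.

Section 2 collects facts about the barrier. Section 3 states the algorithm and proves the upper bounds. Sections 4 and 5 contain the two examples, and Section 6 combines the results.

**Notation**

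We write $\mathbf A=(A^1;\dots;A^J)$, $\mathbf w(x)=(w^1(x),\dots,w^J(x))$ and $\mathcal K=\prod_j\mathcal L_+^{m_j}$. The strictly feasible set is $C=\{x:\mathbf Bx=\mathbf d,\ \mathbf w(x)\in\operatorname{int}\mathcal K\}$, and the solution set is $\mathcal X^*$. Throughout, $\varepsilon\in(0,1)$ and $L=\ln(1/\varepsilon)$. When a single iteration is considered, the superscript $+$ marks the new value of a quantity and $\Delta$ marks its increment.

## 2 Algebra preliminaries

The following facts can be found in [1, Section 4]. The cone $\mathcal L^m_+$ is self-dual. A vector $w=(w_1,\bar w)$ has spectral values $w_1\pm\|\bar w\|$. Their sum is $2\langle\mathbf e,w\rangle$, where $\mathbf e=(1,0,\dots,0)$. Their product is $\det w$, and the sum of their squares is $2\|w\|^2$.

For $w$ in the interior of the cone, the quadratic representation $\mathcal Q_w$ is symmetric positive definite. The matrix $\mathcal Q_w^{1/2}$ maps the cone onto itself, and for interior $y$,

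$$\mathcal Q_w^{1/2}\mathbf e=w,\qquad \det(\mathcal Q_w^{1/2}y)=\det w\,\det y,\qquad(\mathcal Q_w^{1/2}y)^{-1}=\mathcal Q_w^{-1/2}y^{-1}.\tag{2.1}$$

Let $\mathbf Q_x=\operatorname{diag}(\mathcal Q_{w^j(x)})$, and let $p(x)\in\operatorname{int}\mathcal K$ have blocks $2w^j(x)^{-1}$. The barrier $\varphi(x)=-\sum_j\ln\det w^j(x)$ satisfies

$$-\nabla\varphi(x)=\mathbf A^\top p(x),\qquad\nabla^2\varphi(x)=2\mathbf A^\top\mathbf Q_x^{-1}\mathbf A.$$

Moreover $2\mathbf Q_x^{-1}\mathbf w(x)=p(x)$ and $\langle p(x),\mathbf w(x)\rangle=2J$. We put $\|u\|_x^2=\langle\nabla^2\varphi(x)u,u\rangle$.

**Lemma 2.1.** *Let $x\in C$ and $\mathbf Bu=\mathbf d$. Let $\mu_1,\dots,\mu_{2J}$ be the spectral values of the blocks of $\mathbf Q_x^{-1/2}\mathbf w(u)$.*

*(a) We have $\langle p(x),\mathbf w(u)\rangle=\sum\mu_i$ and $\|u-x\|_x^2=\sum(\mu_i-1)^2$.*

*(b) The point $u$ is feasible if and only if all $\mu_i\ge0$. It lies in $C$ if and only if all $\mu_i>0$, and then $\varphi(u)-\varphi(x)=-\sum\ln\mu_i$.*

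*(c) If $u\in C$, the remainder $R(x,u)=p(u)-p(x)+2\mathbf Q_x^{-1}\mathbf A(u-x)$ satisfies*

$$R(x,u)\in\mathcal K,\qquad\|u-x\|_x^2\,p(u)-R(x,u)\in\mathcal K.$$

*Proof.* Put $y=\mathbf Q_x^{-1/2}\mathbf w(u)$ and work block by block. By (2.1), $p(x)=2\mathbf Q_x^{-1/2}\mathbf e$ and $\mathbf Q_x^{-1/2}\mathbf A(u-x)=y-\mathbf e$. This gives (a) and (b).

For (c), we have $p(u)=2\mathbf Q_x^{-1/2}y^{-1}$ and $R(x,u)=2\mathbf Q_x^{-1/2}(y^{-1}-2\mathbf e+y)$. The vector in parentheses has the spectral vectors of $y$. Its spectral values are $(\mu_i-1)^2/\mu_i$, which lie in $[0,\|u-x\|_x^2/\mu_i]$. □

## 3 Proximal algorithm with free regularization parameters

We make the following standing assumptions.

**(A1)** $\mathbf A$ has rank $n$ and $C\ne\emptyset$.

**(A2)** $\mathcal X^*\neq\emptyset$.

### 3.1 Algorithm PAVM-Log

We use the algorithm of [2, Section 5.1] with zero errors and with no prescribed rule for $\gamma_k$.

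**Step 0:** Take $x^0\in C$ and put $k=0$.

**Step 1:** Choose $\gamma_k>0$ and compute

$$x^{k+1}=\operatorname{argmin}\Big\{f(x)+\frac{\gamma_k}2\|x-x^k\|_{x^k}^2:\ \mathbf Bx=\mathbf d\Big\}.\tag{3.1}$$

The choice of $\gamma_k$ is *admissible* if $x^{k+1}\in C$.

**Step 2:** Increase $k$ by one and return to Step 1.

A *run* is a sequence $x^0,\dots,x^K$ generated by admissible choices. We write $t_k=1/\gamma_k$ and $\alpha_k=\|x^{k+1}-x^k\|_{x^k}$. A run has *accuracy* $\varepsilon$ if

$$f(x^K)-f_*\le\varepsilon\,(f(x^0)-f_*).$$

For $\Theta\ge2J$, we call $x^0$ *$\Theta$-centered* if some $x^*\in\mathcal X^*$ satisfies

$$\langle p(x^0),\mathbf w(x^*)\rangle=2J+\langle\nabla\varphi(x^0),x^0-x^*\rangle\le\Theta.\tag{3.2}$$

The same quantity governs the estimates in [3]. The *analytic center*, that is, the minimizer of $\varphi$ on a bounded $C$, is $2J$-centered.

*Remark 3.1.* In [2] each $A^j$ has full rank, and some results require $\mathbf A$ to be square. Our examples can be put in that form. Take $\mathbf w(x)$ as the variable, describe its range by linear equations, and compose $f$ with an affine left inverse of $\mathbf w$. The runs of the two formulations correspond exactly.

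### 3.2 Interior point iterates

**Lemma 3.1.** *Let $x\in C$, let $x^+$ be given by (3.1) with $\gamma=1/t$, and put $\alpha=\|\Delta x\|_x$.*

*(i) If $\mathbf Bu=\mathbf d$, then $t(f(x^+)-f(u))\le\langle\nabla^2\varphi(x)\Delta x,u-x^+\rangle$. In particular, $\alpha^2\le t(f(x)-f(x^+))$.*

*(ii) If $t(f(x)-f_*)<1$, then $x^+\in C$.*

*Proof.* There is $g\in\partial f(x^+)$ such that

$$tg+\nabla^2\varphi(x)\Delta x\in\operatorname{Im}\mathbf B^\top.\tag{3.3}$$

The subgradient inequality gives (i).

Suppose that $\alpha\ge1$. By Lemma 2.1 the point $x+\Delta x/\alpha$ is feasible. Convexity and (i) give

$$f(x)-f_*\ge\frac{f(x)-f(x^+)}{\alpha}\ge\frac\alpha t\ge\frac1t.$$

Under the hypothesis of (ii) we therefore have $\alpha<1$, and $x^+\in C$ by Lemma 2.1. □

*Remark 3.2.* Let $f$ be linear and nonconstant on $C$, and put $e_k=f(x^k)-f_*>0$. Then $\alpha_k^2=t_k(e_k-e_{k+1})$, and the preceding argument gives $\alpha_k\le t_ke_k$. Hence $e_k-e_{k+1}\le t_ke_k^2$. The rules of [2] keep $t_k$ bounded, so they give $\liminf_k ke_k>0$.

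### 3.3 Geometric parameters

The next theorem shows what suitable parameters achieve. As in [7] and [3, Section 3.2], its proof compares the iterates with a solution shifted towards $x^0$. The additional task here is to control the remainders $R$ and to keep the iterates interior.

**Theorem 3.2.** *Let $x^0$ be $\Theta$-centered, and let $D>0$ satisfy $D\ge f(x^0)-f_*$. Put $G=\Theta+2J\ln(2/\varepsilon)$ and $\gamma_k=8D(1+h)^{-k}$. Suppose that either*

*(i) $h=1/(16G)$, or*

*(ii) $f$ is linear and $h=\ln(1+G/\Theta)/(40G)$.*

*Then there is $K\le\lceil2h^{-1}\ln(4/\varepsilon)\rceil$ such that $x^0,\dots,x^K\in C$ and $f(x^K)-f_*\le\varepsilon D$.*

*Proof.* Take $x^*$ as in (3.2), and put $u=(1-\varepsilon/2)x^*+(\varepsilon/2)x^0\in C$. For $x^k\in C$ define

$$F_k=f(x^k)-f(u),\qquad E_k=\langle p(x^k),\mathbf w(u)\rangle,\qquad H_k=E_k-\varphi(x^k)+\varphi(u).$$

By Lemma 2.1, $H_k=\sum(\mu_i-\ln\mu_i)\ge E_k/2\ge0$. At $x^0$ all $\mu_i\ge\varepsilon/2$. Together with (3.2) this gives $E_0\le\Theta$ and $H_0\le G$.

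Call $k$ *unfinished* if $x^0,\dots,x^k\in C$ and $f(x^k)-f_*>\varepsilon D$. Since $f_*\le f(u)\le f_*+\varepsilon D/2$, an unfinished $k$ satisfies

$$\varepsilon D/2<F_k\le\dots\le F_0\le D,\qquad f(x^k)-f_*<2F_k.$$

It suffices to prove that

$$t_kF_k\le1/4\quad\text{for every unfinished }k.\tag{3.4}$$

Indeed, (3.4) gives $x^{k+1}\in C$ by Lemma 3.1(ii). It also gives $(1+h)^k<4/\varepsilon$, and $\ln(1+h)\ge h/2$.

Let $k$ be unfinished and $j<k$. Write $R_j=R(x^j,x^{j+1})$ and $\pi_j=2\mathbf Q_{x^j}^{-1}\mathbf A(x^{j+1}-x^j)$, so that $p(x^{j+1})=p(x^j)-\pi_j+R_j$. Lemma 3.1(i) and the convexity of $\varphi$ give

$$\begin{aligned}\langle\pi_j,\mathbf w(u)\rangle&\ge t_jF_{j+1}+\langle\pi_j,\mathbf w(x^{j+1})\rangle\\&=t_jF_{j+1}-\langle\nabla\varphi(x^j),x^{j+1}-x^j\rangle+\alpha_j^2\\&\ge t_jF_{j+1}+\varphi(x^j)-\varphi(x^{j+1}).\end{aligned}$$

By Lemma 2.1(c), $\langle R_j,\mathbf w(u)\rangle\le\alpha_j^2E_{j+1}$. Hence

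$$t_jF_{j+1}+H_{j+1}\le H_j+\alpha_j^2E_{j+1}.\tag{3.5}$$

Put $U_k=\sum_{j<k}\alpha_j^2$ and $S_k=\sum_{j<k}t_jF_{j+1}$. We have $\alpha_j^2\le t_j(F_j-F_{j+1})$ and $t_{j+1}=(1+h)t_j$. It follows that

$$U_k+t_kF_k\le\tfrac18+hS_k,\qquad\text{and}\qquad U_k\le U_{k-1}+t_{k-1}F_{k-1}\ \text{ if }k\ge1.\tag{3.6}$$

*(i)* We show by induction that $U_k+t_kF_k\le1/4$. This is clear for $k=0$. If it holds for $k-1$, then $U_k\le1/4$. From (3.5) and $E_{j+1}\le2H_{j+1}$ we get

$$(1-2\alpha_j^2)(S_{j+1}+H_{j+1})\le S_j+H_j.$$

Thus $S_k\le G/(1-2U_k)\le2G$, and (3.6) completes the induction.

*(ii)* Put $T_k=\sum_{j<k}t_j$ and $W_k=2\Theta+\sum_{j<k}\alpha_j^2E_{j+1}$. Sum (3.3) over $j<k$ and take the inner product with $u-x^k$. Since $f$ is linear, we obtain

$$E_k-2J+T_kF_k=\Big\langle p(x^0)+\sum_{j<k}R_j,\ \mathbf w(u)-\mathbf w(x^k)\Big\rangle.$$

The first factor on the right belongs to $\mathcal K$, and so does $\mathbf w(x^k)$. Hence $E_k+T_kF_k\le W_k$. Using this at each index, together with $t_k=t_0+hT_k$ and (3.5), we get

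$$(1-\alpha_j^2)W_{j+1}\le W_j,\qquad t_kF_k\le\tfrac18+hW_k,\qquad S_k\le G+W_k.$$

It remains to show that $hW_k\le1/8$. Put $\varrho=G/\Theta$. Then $hW_0=\ln(1+\varrho)/(20\varrho)\le1/20$.

Suppose that $hW_j\le1/8$ for all $j<k$. Then $\alpha_j^2\le t_jF_j\le1/4$ for these $j$, so $W_k\le2\Theta\exp(2U_k)$. By (3.6), $U_k\le\frac18+hS_{k-1}\le\frac14+hG$. Since $\ln(1+\varrho)\le\varrho/\sqrt{1+\varrho}$,

$$hW_k\le\frac{\exp(1/2)}{20}\cdot\frac{(1+\varrho)^{1/20}\ln(1+\varrho)}{\varrho}\le\frac{\exp(1/2)}{20}<\frac18.\qquad\square$$

## 4 Lower bound for a convex objective function

The example rests on two effects. A displacement $\Delta v$ lowers the slack of the constraint $z\ge\|v\|^2$ by at least $\|\Delta v\|^2$, so a small slack forces short steps. Short steps, in turn, let the objective reduce this slack to order $1/(JL)$.

The coordinates of $v$ move at geometrically separated scales, as in the path length examples of [6]. Here and in Section 5, we weight the barrier by repeating constraints, a device used in [4].

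### 4.1 The problem

Let $J\ge66$, $m=J-65$ and $0<s_0\le2/129$. Let $\ell\ge4$ be an integer. The variable is $x=(y,z,v)\in\mathbb R\times\mathbb R\times\mathbb R^{2\ell}$. The constraints are

$$\big(\tfrac{z+1}2,\tfrac{z-1}2,v\big)\in\mathcal L_+^{2\ell+2},\qquad(2,y-2)\in\mathcal L^2_+\ \ (m\text{ times}),\qquad(2-z,0)\in\mathcal L^2_+\ \ (64\text{ times}).$$

The feasible set is compact. With $s=z-\|v\|^2$, its barrier is

$$\varphi=-\ln s-m\ln\big(y(4-y)\big)-128\ln(2-z).$$

Put $\bar v=(2\ell)^{-1/2}$ and $c_i=16^{1-i}$, and define

$$\psi(y,z)=\max_{0\le\rho\le1}\{2\rho y-\rho^2(4+s_0-z)\},\qquad f(x)=\max\Big\{\psi(y,z),\ \max_{1\le i\le2\ell}c_i\Big(1-\frac{v_i}{\bar v}\Big)\Big\}.\tag{4.1}$$

The function $\psi$ is convex, nonnegative, and nondecreasing in each variable. Near any point with $0<y\le2$ and $z<2$, it equals $y^2/(4+s_0-z)$. The optimal value $f_*=0$ is attained at $x^*=(0,1,\bar v,\dots,\bar v)$.

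We start at $x^0=(2,s_0,0)$, where $f(x^0)=1$. For $s_0=2/129$ this is the analytic center. In general,

$$\langle\nabla\varphi(x^0),x^0-x^*\rangle=\Big(\frac1{s_0}-\frac{128}{2-s_0}\Big)(1-s_0)\le\frac1{s_0}.\tag{4.2}$$

### 4.2 Properties of the iterates

**Lemma 4.1.** *Every point of a run from $x^0$ satisfies $y\le2$ and*

$$v_i=\bar v\max\{0,1-f(x)/c_i\},\qquad y^2=(4+s_0-z)f(x),\qquad3f(x)\le y^2\le5f(x).\tag{4.3}$$

*At every step, $r=y^+/y$ belongs to $(0,1]$, and*

$$s^+\le s-\|\Delta v\|^2,\qquad\frac1{s^+}\ge\frac1s+\frac m{16}\,r(1-r).\tag{4.4}$$

*Proof.* The assertions about points hold at $x^0$. Assume the lemma up to the point $x$, and put $\sigma=(\Delta z-2\langle v,\Delta v\rangle)/s$ and $\kappa=128/(2-z)^2$. Then

$$s^+=s(1+\sigma)-\|\Delta v\|^2,$$

so $1+\sigma>0$. For some $g=(g_y,g_z,g_v)\in\partial f(x^+)$, equation (3.3) reads

$$m\big(y^{-2}+(4-y)^{-2}\big)\Delta y=-tg_y,\qquad\frac\sigma s+\kappa\Delta z=-tg_z,\qquad\Delta v=\sigma v-\frac{ts}2g_v.\tag{4.5}$$

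The vector $g$ is a convex combination of subgradients of the terms of $f$ that are active at $x^+$. In particular $g_y,g_z\ge0$ and $g_v\le0$. Thus $y^+\le y\le2$.

If $\sigma>0$, then $\Delta v\ge0$ and $\Delta z=s\sigma+2\langle v,\Delta v\rangle>0$. This contradicts the second equation in (4.5). Hence $\sigma\le0$, which proves the first inequality in (4.4).

Next, $v^+\ge(1+\sigma)v\ge0$. By the definition of $f$, we therefore have $v_i^+\ge\bar v\max\{0,1-f(x^+)/c_i\}$. Equality holds if the $i$-th affine term is active at $x^+$. If it is not, then $v_i^+=(1+\sigma)v_i\le v_i$, and equality follows from $f(x^+)\le f(x)$. This proves the first identity in (4.3), and it shows that $\Delta v\ge0$.

Suppose that $\psi$ is not active at $x^+$. Then $g_y=g_z=0$, so $y^+=y$ and $\kappa\Delta z=-\sigma/s\ge0$. Hence $\psi(y^+,z^+)\ge\psi(y,z)=f(x)\ge f(x^+)$, a contradiction. This proves the second identity in (4.3). The bounds on $y^2$ follow from $0<z^+=s^++\|v^+\|^2\le s_0+1$.

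Finally, $\Delta z\ge s\sigma$ and $\kappa s^2\le128/63^2<1/20$. By (4.5) and the formula for $\psi$,

$$-\frac\sigma s(1+\kappa s^2)\ge tg_z=\frac{tg_y\,y^+}{2(4+s_0-z^+)}\ge\frac m{10}\,r(1-r).$$

Since $1/s^+\ge1/(s(1+\sigma))\ge(1-\sigma)/s$, the second inequality in (4.4) follows. □

### 4.3 Number of iterations

**Theorem 4.2.** *Let $J\ge66$, $\varepsilon\le256^{-4}$ and $\ell=\lfloor L/\ln256\rfloor$. Every run of accuracy $\varepsilon$ from $x^0$ on problem (4.1) has*

$$K\ge\frac{\ell}{16s_0}+\frac{(J-65)\,\ell^2}{4096}.$$

*Proof.* The values $f_k=f(x^k)$ are nonincreasing, with $f_0=1$ and $f_K\le\varepsilon\le c_{2\ell}/2$. For $1\le i\le2\ell$, let $a_i$ be the last index with $f_{a_i}\ge c_i$, and put

$$N_i=1+\#\{k:\ c_i/2<f_k<c_i\}.$$

By (4.3), $v_i$ moves from $0$ to at least $\bar v/2$ in the $N_i$ steps that follow index $a_i$. The Cauchy–Schwarz inequality gives

$$\sum_{a_i\le k<K}(v_i^{k+1}-v_i^k)^2\ge\frac1{8\ell N_i}.\tag{4.6}$$

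By (4.4), the sum of the left sides over $i$ is at most $s_0<1/64$. Hence at most $\ell/8$ indices $i$ have $N_i=1$. For every other $i$, fix $k_i$ with $c_i/2<f_{k_i}<c_i$.

At least $\ell-1-\ell/4\ge\ell/2$ indices $i\le\ell-1$ have both $k_i$ and $k_{i+1}$ defined. For each of them, (4.3) gives

$$\frac1{64}\le\frac3{160}\le\Big(\frac{y_{k_{i+1}}}{y_{k_i}}\Big)^2\le\frac5{24}\le\frac14.$$

So the ratios $r_k=y_{k+1}/y_k$ with $k_i\le k<k_{i+1}$ satisfy $r_k\ge1/8$ and $\sum(1-r_k)\ge1-\prod r_k\ge1/2$. By (4.4), $1/s$ increases by at least $m/256$ between $k_i$ and $k_{i+1}$.

These ranges of steps are disjoint, and they end no later than $a=a_{\ell+1}$. Therefore

$$\frac1{s_a}\ge\frac1{s_0}+\frac{m\ell}{512}.$$

On the other hand, $a_i\ge a$ for $i>\ell$, and $\sum_{i>\ell}N_i\le K+\ell$. By (4.4), (4.6) and the Cauchy–Schwarz inequality,

$$s_a\ge\sum_{i>\ell}\frac1{8\ell N_i}\ge\frac{\ell}{8(K+\ell)}.$$

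Thus $K\ge\ell/(8s_0)-\ell+m\ell^2/4096$. The result follows because $1/(16s_0)\ge1$. □

## 5 Lower bound for a linear objective function

By Theorem 3.2(ii), the order $JL^2$ cannot occur for a linear objective from the analytic center. We now show that the order $JL^2/\ln L$ does.

In the example, the iterates must first make $y$ small and then increase $v$. If the first task is done quickly, the linearization errors drive $z$ towards zero. The second task must then be done very close to the parabola $z=v^2$, which is slow.

### 5.1 The problem

Let $J\ge29$ and $m=2\lfloor(J-5)/3\rfloor$, so that $m\ge16$ and $J/2\le m\le J$. For $x=(\xi,y,z,v)\in\mathbb R^4$, consider

$$\min\ y-2\varepsilon v;\qquad\big(\tfrac{y+z}2,\tfrac{y-z}2,\xi\big)\in\mathcal L^3_+,\quad\big(\tfrac{z+1}2,\tfrac{z-1}2,v\big)\in\mathcal L^3_+,\quad\xi\ge0,\quad y\le3,\quad z\le3.\tag{5.1}$$

The last three constraints are written as $(\xi,0),(3-y,0),(3-z,0)\in\mathcal L^2_+$. They are repeated $m/2$, $m/2+1$ and $m/2+2$ times, respectively. This uses $5+3m/2$ cones. At most two constant constraints $(1,0)\in\mathcal L^2_+$ bring the total to $J$.

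With $\delta=yz-\xi^2$ and $s=z-v^2$, the barrier is

$$\varphi=\varphi_0-(m+2)\ln(3-y)-(m+4)\ln(3-z),\qquad\varphi_0=-\ln\delta-\ln s-m\ln\xi.$$

Put

$$q=\frac{\xi^2}\delta,\qquad\chi=\frac m{2q},\qquad\theta=1-\chi.$$

Then $yz/\delta=1+q$, and

$$-\nabla\varphi=\Big(\frac m\xi-\frac{2\xi}\delta,\quad\frac z\delta-\frac{m+2}{3-y},\quad\frac y\delta+\frac1s-\frac{m+4}{3-z},\quad-\frac{2v}s\Big).\tag{5.2}$$

The feasible set is compact and does not depend on $\varepsilon$. Its analytic center is

$$x^0=\big(\sqrt{m/(m+2)},\,1,\,1,\,0\big),$$

where $\chi=s=1$. The unique solution is $(0,0,3,\sqrt3)$, and $f(x)-f_*=y+2\varepsilon(\sqrt3-v)$.

### 5.2 Properties of the iterates

Consider an admissible step with $\gamma=1/t$. Write

$$\xi^+=(1-b)\xi,\qquad y^+=(1+\eta)y,\qquad z^+=(1+\zeta)z,\qquad\tau=(\Delta z-2v\Delta v)/s,$$

and put

$$d=b+\zeta,\qquad a=d+\chi b.$$

We have $s^+=s(1+\tau)-(\Delta v)^2$. Admissibility therefore gives $b<1$, $\zeta>-1$ and $\tau>-1$. We also need the quantities

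$$\kappa_y=\frac{m+2}{(3-y)^2},\quad\kappa_z=\frac{m+4}{(3-z)^2},\quad\kappa=1+\kappa_zz^2+\frac{z^2}{s(z+v^2)},\quad\beta=\frac{2\varepsilon tvz}{z+v^2}.$$

**Lemma 5.1.** *Every admissible step satisfies*

$$\frac{(1+q)a}y=t+\kappa_y\Delta y,\qquad\eta=-a-\frac{q\theta b}{1+q},\tag{5.3}$$

$$\Delta v=v\tau+\varepsilon ts,\qquad(z+v^2)\tau=z\zeta-2\varepsilon tvs,\tag{5.4}$$

$$q(\zeta+\theta b)+(1+\kappa_zz^2)\zeta+\frac{z\tau}s=0,\qquad q(\zeta+\theta b)+\kappa\zeta=\beta,\tag{5.5}$$

$$\chi^+(1-b)^2+\frac m2d^2=\chi(1+\zeta)(1-a).\tag{5.6}$$

*Proof.* By (3.3), the derivative of (5.2) in the direction $\Delta x$ equals $t(0,1,0,-2\varepsilon)$. The derivative of $\ln\delta$ in that direction is

$$\sigma=(1+q)(\eta+\zeta)+2qb.$$

The four equations are thus

$$mb+2q(b+\sigma)=0,\qquad\frac{(1+q)(\zeta-\sigma)}y-\kappa_y\Delta y=t,$$

$$\frac{(1+q)(\eta-\sigma)}z-\frac\tau s-\kappa_zz\zeta=0,\qquad\frac{\Delta v-v\tau}s=\varepsilon t.$$

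The first gives $\sigma=-(1+\chi)b$, so $\zeta-\sigma=a$. The definition of $\sigma$ then gives

$$(1+q)(\eta-\sigma)=-q\theta b-(1+q)\zeta.$$

This yields (5.3) and the first identity in (5.5). The fourth equation and the definition of $\tau$ give (5.4). Eliminating $\tau$ gives the second identity in (5.5).

Finally, substituting $(1+q)\eta=\sigma-2qb-(1+q)\zeta$, we find

$$\delta^+/\delta=1+\sigma+(1+q)\eta\zeta-qb^2=(1+\zeta)(1-a)-qd^2.$$

Since $\chi^+(1-b)^2=\chi\,\delta^+/\delta$ and $\chi q=m/2$, this is (5.6). □

Note that $\zeta+\theta b=a-2\chi b$. Solving (5.5) for $\zeta$ therefore gives

$$\zeta=\frac{\beta-q\theta b}{q+\kappa},\qquad a=\Big(2\chi+\frac{\kappa\theta}{q+\kappa}\Big)b+\frac\beta{q+\kappa}.\tag{5.7}$$

**Lemma 5.2.** *Every point of a run from $x^0$ has $\chi\le1$ and $v\ge0$. At every step,*

$$a>0,\qquad d\ge a/2\ge\chi b,\qquad\zeta\le\beta,\qquad\tau\le0,\qquad s^+\le s-(\Delta v)^2.$$

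*Proof.* Assume that $\chi\le1$ and $v\ge0$, as is the case at $x^0$. Then $\theta\ge0$ and $\beta\ge0$.

Suppose that $a\le0$. Then $b\le0$ by (5.7), and $\eta\ge0$ by the second identity in (5.3). The first identity in (5.3) now gives $a>0$, a contradiction. Hence $a>0$.

We have $a\ge2\chi b$. For $b\ge0$ this follows from (5.7), and for $b<0$ it is clear. Thus $d=a-\chi b\ge a/2$ and $\zeta+\theta b\ge0$. By (5.5), $\kappa\zeta\le\beta$, so $\zeta\le\beta$.

If $\tau>0$, then $\zeta>0$ by (5.4), which contradicts the first identity in (5.5). So $\tau\le0$, and the bound on $s^+$ follows. Also $v^+=(1+\tau)v+\varepsilon ts\ge0$.

It remains to bound $\chi^+$. The right side of (5.6) equals $\chi(1-(1+\chi)b)-\chi a\zeta$. For the first term,

$$(1-b)^2-\chi\big(1-(1+\chi)b\big)=(1-b-\chi)^2+\chi\theta(1-b)\ge0.$$

For the second,

$$-\chi a\zeta=\chi a(b-d)\le a\chi b\le a^2/2\le2d^2\le\tfrac m2d^2.$$

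Hence (5.6) gives $\chi^+\le1$. □

The next lemma shows that a small value of $z$ is costly while $v$ is still small.

**Lemma 5.3.** *Suppose that a run from $x^0$ has $v_K\ge1/2$. If $v_j\le1/4$, then $1/z_j\le128K/m+64$.*

*Proof.* We may assume that $z_j\le1/64$. By Lemma 5.2, $s$ is nonincreasing and $\sum_{k\ge j}(\Delta v_k)^2\le s_j\le1/64$. Let $i$ be the first index after $j$ with $v_i>1/4$. Then $v_i\le3/8$, so $i<K$, and

$$s_i\ge\sum_{i\le k<K}(\Delta v_k)^2\ge\frac1{64K}.\tag{5.8}$$

To compare $s_i$ with $z_j$, put $n_r=(r,r^2,1,0)$ and

$$P(x)=\inf_{r\ge0}\langle-\nabla\varphi_0(x),n_r\rangle=\frac1s+\frac1z\inf_{\rho\ge0}\big\{1+q(1-\rho)^2+m\rho\big\},$$

where $\rho=rz/\xi$. Since $q\ge m/2$, we have $q(1-\rho)^2+m\rho\ge\frac m2(1+\rho^2)$. This and the choice $\rho=1$ give, along the run,

$$\frac m{2z}\le P(x)\le\frac1s+\frac{m+1}z.\tag{5.9}$$

For each constraint that contributes to $\varphi_0$, the linear part maps $n_r$ into the corresponding cone. The blocks of $R(x,x^+)$ lie in these cones by Lemma 2.1(c). Therefore

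$$\begin{aligned}\langle\nabla\varphi_0(x)-\nabla\varphi_0(x^+),n_r\rangle&\ge\langle-\nabla^2\varphi_0(x)\Delta x,n_r\rangle\\&=r^2(t+\kappa_y\Delta y)+\kappa_z\Delta z\ \ge\ \kappa_z\Delta z,\end{aligned}$$

where the last step uses (5.3) and $a>0$. Consequently

$$P(x^+)-P(x)\ge\kappa_z\Delta z=(m+4)\Big(\frac1{3-z^+}-\frac1{3-z}-\frac{(\Delta z)^2}{(3-z)^2(3-z^+)}\Big).$$

Between the indices $j$ and $i$ we have $0\le v\le3/8$ and $0<z<1$. In that range $|\Delta z|\le|\Delta s|+|\Delta v|$, so $\sum(\Delta z)^2\le2s_j^2+2s_j\le1$. Summing gives

$$P(x^i)\ge P(x^j)-(m+4)\big(\tfrac16+\tfrac18\big)\ge P(x^j)-m.$$

Since $z_i>1/16$, (5.8) and (5.9) yield

$$\frac m{2z_j}\le m+64K+16(m+1)\le64K+18m.\qquad\square$$

### 5.3 Number of iterations

**Theorem 5.4.** *There is a universal constant $\varepsilon_0>0$ with the following property. If $J\ge29$ and $\varepsilon\le\min\{\varepsilon_0,J^{-5}\}$, then every run of accuracy $\varepsilon$ from the analytic center of (5.1) has*

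$$K\ge\frac{JL^2}{2\cdot10^4\,\ln L}.$$

*Proof.* We may assume that $K\le mL^2$. Since $m^2\sqrt\varepsilon\le\varepsilon^{1/10}$, a small enough $\varepsilon_0$ ensures that

$$120\,m^2L^3\sqrt\varepsilon\le1.\tag{5.10}$$

The initial gap is at most $2$. Hence $y_K\le2\varepsilon<\sqrt\varepsilon$ and $v_K\ge\sqrt3-1>1/2$. Let $K_1\le K$ be the first index with $y_{K_1}<\sqrt\varepsilon$.

*Step 1: $v$ stays small up to index $K_1$.* We prove by induction that $v_k\le6m\sqrt\varepsilon\,k$ for $k\le K_1$. Suppose that this holds at $k$. By (5.10), $v\le1/(20L)$ at that index. Lemma 5.3 and $s\le1$ give

$$2v^2\le\frac1{200L^2}\le z=s+v^2\le\frac32.\tag{5.11}$$

In particular $z\le2s$, so $\kappa\le1+(m+4)+2\le3m/2\le3q$. Since $f(x^k)\le f(x^0)=1$, we also have $y\le2$. Hence $-\kappa_y\Delta y\le2(m+2)\le3m$.

Now let $k<K_1$. From (5.7) and $b<1$,

$$qa\le m+\kappa+\beta\le\frac{5m+\varepsilon t}2.$$

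By (5.3) and $y\ge\sqrt\varepsilon$,

$$t\le\frac{2qa}{\sqrt\varepsilon}+3m\le\frac{5m}{\sqrt\varepsilon}+\sqrt\varepsilon\,t+3m.$$

Since $\sqrt\varepsilon\le1/20$, it follows that $\varepsilon t\le6m\sqrt\varepsilon$. Then $\Delta v\le\varepsilon ts\le6m\sqrt\varepsilon$, which completes the induction. We also get $\beta_k\le3m\sqrt\varepsilon$, so $\sum_{k<K_1}\beta_k\le1/40$ by (5.10).

*Step 2: a bound on $\sum d_k^2$.* Let $I=\{k<K_1:b_k>0\}$ and $Z=-\sum_{k\in I}\ln(1+\zeta_k)$. Use $\zeta_k\le\beta_k$ for the indices outside $I$, and (5.11) at $K_1$. This gives

$$Z\le\ln(200L^2)+1.\tag{5.12}$$

For $k\in I$, (5.7) and $\kappa\le3q$ give $\zeta_k\le\beta_k-\theta_kb_k/4$. Hence

$$\sum_{k\in I}\theta_kb_k\le4Z+1.\tag{5.13}$$

Since $a-\zeta=(2-\theta)b$, we have $(1+\zeta)(1-a)\le(1-b+\theta b/2)^2$. If $b\le0$, the right side is at most $(1-b)^2$, and (5.6) gives $\chi^+\le\chi$. If $b>0$, it is at most $(1-b)^2+\theta b$. In that case (5.6) and $\chi^+-\chi\le\theta$ give

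$$\frac m2d^2\le(\chi-\chi^+)(1-b)^2+\theta b\le\chi-\chi^++3\theta b.$$

Since $\chi$ does not increase outside $I$, we have $\sum_{k\in I}(\chi_k-\chi_{k+1})\le1$. Summing and using (5.13), we obtain

$$\sum_{k\in I}d_k^2\le\frac{24Z+8}m.\tag{5.14}$$

*Step 3: a lower bound on $\sum d_k$.* We claim that, for $k\in I$,

$$-\ln(1-b)\le2d-2\ln(1+\zeta).\tag{5.15}$$

If $b\le1/2$, then $-\ln(1-b)\le2b=2d-2\zeta$, and (5.15) follows.

If $b>1/2$, then $\chi\le d/b\le2d$. By (5.6), $\frac m2d^2\le2d(1+\zeta)$, so $d\le(1+\zeta)/4$. Thus

$$\tfrac12>1-b=1+\zeta-d\ge\tfrac34(1+\zeta).$$

It follows that $1+\zeta<3/4$ and $1-b\ge(1+\zeta)^2$, which again gives (5.15).

Now $\xi_0^2\ge1/2$ and $\xi_{K_1}^2<y_{K_1}z_{K_1}\le2\sqrt\varepsilon$. The steps outside $I$ do not decrease $\xi$. Summing (5.15) over $I$ therefore gives

$$\frac L4-1\le\ln\frac{\xi_0}{\xi_{K_1}}\le2\sum_{k\in I}d_k+2Z.$$

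For small enough $\varepsilon_0$, this inequality, (5.12) and (5.14) imply

$$\sum_{k\in I}d_k\ge\frac L{10},\qquad\sum_{k\in I}d_k^2\le\frac{100\ln L}m.$$

By the Cauchy–Schwarz inequality, $K\ge|I|\ge mL^2/(10^4\ln L)$. Since $m\ge J/2$, the proof is complete. □

## 6 Worst-case complexity

### 6.1 Matching bounds

For a given problem and starting point, let $N(\varepsilon)$ be the least $K$ for which some run $x^0,\dots,x^K$ has accuracy $\varepsilon$. Let $N_{\rm cvx}(J,\varepsilon)$ be the supremum of $N(\varepsilon)$ over all problems (SOCP) that satisfy (A1), have $J$ cones and a compact feasible set, and are started at the analytic center. Define $N_{\rm lin}(J,\varepsilon)$ in the same way for linear objectives.

**Theorem 6.1.** *There are universal constants $c_1,c_2,\varepsilon_1>0$ such that the following hold for all $J\ge66$ and $\varepsilon\le\varepsilon_1$.*

*(i) $c_1JL^2\le N_{\rm cvx}(J,\varepsilon)\le c_2JL^2$.*

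*(ii) If also $\varepsilon\le J^{-5}$, then $c_1JL^2/\ln L\le N_{\rm lin}(J,\varepsilon)\le c_2JL^2/\ln L$.*

*(iii) Let $\Theta\ge2J$. If all $\Theta$-centered starting points are allowed in (i), the supremum lies between $c_1L(\Theta+JL)$ and $c_2L(\Theta+JL)$.*

*Proof.* If $x^0$ is optimal, then $N(\varepsilon)=0$. Otherwise the upper bounds follow from Theorem 3.2 with $D=f(x^0)-f_*$, taking $\Theta=2J$ in (i) and (ii).

The lower bound in (i) is Theorem 4.2 with $s_0=2/129$, and the one in (ii) is Theorem 5.4. The lower bound in (iii) follows from (i) if $\Theta\le4J$. If $\Theta>4J$, apply Theorem 4.2 with $s_0=2/\Theta$. The starting point is then $\Theta$-centered by (4.2). □

### 6.2 Concluding remarks

Better parameters improve PAVM-Log substantially. On a nonconstant linear objective, the rules of [2] need $\Omega(1/\varepsilon)$ iterations by Remark 3.2, while geometric parameters need a number that is polylogarithmic in $1/\varepsilon$. By Theorem 6.1, line searches and adaptive rules cannot improve the worst-case order any further. Even with four variables and a linear objective, no rule attains the $O(\sqrt J\,L)$ bound of path following.

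The lower bounds are worst-case statements in which the problem depends on $\varepsilon$. They do not exclude asymptotic linear convergence on a fixed problem. In (5.1) only one coefficient of the objective depends on $\varepsilon$, whereas the dimension of (4.1) grows like $L$. We do not know whether the order $JL^2$ occurs in fixed dimension. Both examples use curved cones, so they give no lower bound for linear programming.

## References

[1] F. Alizadeh and D. Goldfarb, *Second-order cone programming*, Math. Program., vol. 95 (2003), pp. 3-51.

[2] F. Alvarez, J. López and H. Ramírez C., *Interior proximal algorithm with variable metric for second-order cone programming: applications to structural optimization and support vector machines*, Optim. Methods Softw., vol. 25 (2010), pp. 859-881.

[3] A. De Marchi, Y. Malitsky and A. B. Taylor, *Mirror descent algorithms with logarithmic barriers*, arXiv:2608.22834, 2026.

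[4] A. Deza, E. Nematollahi and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., vol. 113 (2008), pp. 1-14.

[5] I. I. Dikin, *Iterative solution of problems of linear and quadratic programming*, Soviet Math. Dokl., vol. 8 (1967), pp. 674-675.

[6] C. Gupta, S. Balakrishnan and A. Ramdas, *Path length bounds for gradient descent and flow*, J. Mach. Learn. Res., vol. 22 (2021); arXiv:1908.01089.

[7] H. Lu, R. M. Freund and Y. Nesterov, *Relatively smooth convex optimization by first-order methods, and applications*, SIAM J. Optim., vol. 28 (2018), pp. 333-354.

[8] N. Megiddo and M. Shub, *Boundary behavior of interior point algorithms in linear programming*, Math. Oper. Res., vol. 14 (1989), pp. 97-146.

[9] R. D. C. Monteiro, I. Adler and M. G. C. Resende, *A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension*, Math. Oper. Res., vol. 15 (1990), pp. 191-214.

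[10] M. Muramatsu, *Affine scaling algorithm fails for semidefinite programming*, Math. Program., vol. 83 (1998), pp. 393-406.

[11] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[12] X. Qian, L.-Z. Liao and J. Sun, *A strategy of global convergence for the affine scaling algorithm for convex semidefinite programming*, Math. Program., vol. 179 (2020), pp. 1-19.

[13] J. Renegar and M. Sondjaja, *A polynomial-time affine-scaling method for semidefinite and hyperbolic programming*, arXiv:1410.6734, 2014.
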